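# One-Sided Estimation Error Bounds for Cost-Sensitive Multi-Class Positive-Unlabeled Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-class positive-unlabeled (MPU) learning, $k-1$ classes have labeled samples and one class appears only in an unlabeled pool. The estimation error bound of Zhang, Li, Hua and Yang for their cost-sensitive risk requires small Rademacher complexity under both the observed classes and the pool. We show that low complexity on either side is enough. Our first learner needs it only on the observed classes. Its bound is never worse than the earlier one, up to a constant, and under the usual capacity assumption a pool of size $n$ contributes $O(\sqrt{k/n})$ with no logarithm. Our second learner needs it only on the unobserved class, although no example of that class is ever identified. If this complexity is $\varrho$, the expected error has leading term $O(\varrho\log^3(1/\varrho))$. Lower bounds show that the first pool term is optimal, that the second bound needs a logarithmic factor, and that no learner returning a member of the model satisfies either bound.

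## I. Introduction

Verified negative examples are often expensive or unavailable. Positive-unlabeled (PU) learning replaces them with unlabeled data and rewrites the risk so that it can be estimated from the available samples [2]–[4]. MPU learning extends this idea to several labeled classes [5], [6]. The remaining class collects everything that was never annotated.

Zhang, Li, Hua and Yang [1] proposed a cost-sensitive MPU risk, called CSMPU. Their main guarantee, Theorem 2 of [1], bounds the estimation error of empirical risk minimization (ERM) by Rademacher complexities under each observed class and under the pool.

Guarantees of this kind have two limitations. First, they require the model to be simple on every class. The same holds for the Rademacher bounds of [3], [4] and the VC bounds of [7], [8]. Yet a few well-defined categories may sit against a very diverse background, or a narrow new category may appear among diverse known ones.

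Second, the CSMPU loss contains a maximum of $k-1$ scores. If each score class has worst-case complexity $O(n^{-1/2})$, the inequality of Foster and Rakhlin [9] bounds the complexity of the maximum by $O(\sqrt{k/n}\log^{3/2+\epsilon}n)$. For norm-bounded linear scores, the bounds discussed in [10] were recently improved to $O(\sqrt{k\log k/n})$ [11, Theorem 5.2].

We remove both limitations by allowing the predictor to lie outside the model. The risk and the benchmark are unchanged.

- **The observed classes suffice.** Theorem 1 involves no complexity under the unobserved class and no complexity of the maximum. It gives a pool term of order $\sqrt{k/n}$ for arbitrary score classes of complexity $O(n^{-1/2})$.
- **The unobserved class suffices.** Theorem 2 involves no complexity under any observed class. This is the main technical result.
- **Lower bounds.** Theorem 3 shows how far these bounds can be improved, and that ERM attains neither.

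Several ingredients come from earlier work. Putting the test input into the objective goes back to [12], [13], and fitting on test inputs is used in novelty detection and selective prediction [14], [15]. We use leave-one-out prediction [16], its conversion to high-probability bounds [17], a counting argument for partial concept classes [18], and the device of revealing coordinates at random [19]. Adaptation to the simpler of two distributions is known in empirical optimal transport [20].

Section II gives the setting and Section III defines the learners. Section IV states the upper bounds, Section V states the lower bounds, and Section VI concludes. The longer proofs are in the appendices.

## II. Preliminaries

### A. Data Generation Process

Let $(X,Y)$ have class priors $\pi_1,\dots,\pi_k>0$ and class-conditional laws $p_1,\dots,p_k$, where $k\ge2$. The priors are known. We observe $n_i$ draws from $p_i$ for each $i<k$, and a pool $X_1,\dots,X_n$ from $p_u=\sum_{i\le k}\pi_ip_i$. All draws are independent. The pool labels $Y_1,\dots,Y_n$ are hidden.

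Write $\mathbb E_i$ and $\mathbb E_u$ for expectations under $p_i$ and $p_u$, and $\hat{\mathbb E}_i$ for the mean over labeled sample $i$. Put
$$\pi_+=1-\pi_k,\qquad \kappa^2=\frac1n+\sum_{i<k}\frac{\pi_i^2}{n_i}.$$
Logarithms are natural, $[s]=\{1,\dots,s\}$, and $c,C$ are positive absolute constants. As usual, suprema are assumed measurable and empirical minimizers are assumed to have measurable selections.

### B. Cost-Sensitive Risk

Let $\mathcal F$ be a class of functions $f:\mathcal X\to\mathbb R^k$, with coordinate classes $\mathcal G_j=\{f_j:f\in\mathcal F\}$. Let $\ell:\mathbb R\to[0,1]$ be $L$-Lipschitz, and set $f_{\max}=\max_{i<k}f_i$. The losses and the risk of [1] are
$$\mathcal L_i(f)=\ell(f_i)+\ell(-f_k)\quad(i<k),\qquad \mathcal L_k(f)=\ell(f_k)+\ell(-f_{\max}),$$
$$\mathcal R(f)=\sum_{i<k}2\pi_i\mathbb E_i\mathcal L_i(f)+\mathbb E_u\mathcal L_k(f)-2\pi_+.\tag{1}$$
Let $\mathcal R^*=\inf_{f\in\mathcal F}\mathcal R(f)$. The risk of a randomized predictor is averaged over its randomness.

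### C. Rademacher Complexity

With independent uniform signs $\varepsilon_t$ and independent $Z_t\sim p$, define
$$\Re_{m,p}(\mathcal G)=\mathbb E\sup_{g\in\mathcal G}\frac1m\sum_{t\le m}\varepsilon_tg(Z_t),\qquad \rho_i(m)=\Re_{m,p_i}(\mathcal G_i)+\Re_{m,p_i}(\mathcal G_k).$$
We use standard symmetrization and concentration inequalities [21]. We also use contraction: applying an $L$-Lipschitz map to each coordinate multiplies a Rademacher average by at most $L$.

Up to absolute constants, Theorem 2 of [1] bounds the error of ERM, with probability $1-\delta$, by
$$L\sum_{i<k}\pi_i\rho_i(n_i)+L\sum_{j\le k}\Re_{n,p_u}(\mathcal G_j)+\Big(\sum_{i<k}\frac{\pi_i}{\sqrt{n_i}}+\frac1{\sqrt n}\Big)\sqrt{\log\frac2\delta}.\tag{2}$$
The pool term in [1] is printed with a free class index. We read it as a sum, because Theorem 3(d) shows that the statement is false with a single index.

## III. The Proposed Approach

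### A. Refitting at the Test Point

The first learner applies to every risk of the form
$$\mathcal R(f)=\mathbb E_u\phi(f)+\sum_{i<k}\pi_i\mathbb E_i\psi_i(f),\tag{3}$$
where $|\phi|,|\psi_i|\le B$ on the values taken by $\mathcal F$. Set $\psi_k=0$. The risk (1) has $\phi=\mathcal L_k$, $\psi_i=2\mathcal L_i-2$ and $B=2$. The supervised risk of any bounded loss $\mathcal L(v,y)$ also has this form, with $\phi=\mathcal L(\cdot,k)$ and $\psi_i=\mathcal L(\cdot,i)-\mathcal L(\cdot,k)$.

For inputs $x_1,\dots,x_m$, let $\hat f[x_1,\dots,x_m]$ minimize
$$\frac1m\sum_{t\le m}\phi(f(x_t))+\sum_{i<k}\pi_i\hat{\mathbb E}_i\psi_i(f)\tag{4}$$
over $\mathcal F$. Ties are broken without regard to the order of the inputs. Given a test input $x$, the predictor $\hat g$ draws an integer $m$ uniformly from $(n/2,n]$ and returns
$$g_m(x)=\hat f[X_1,\dots,X_{m-1},x](x).$$
Each prediction takes one ERM call.

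### B. Prediction from a Tagged Sample

The second learner uses the constant-sum property required in [1], in the following form:

**(S)** $\ell$ is nonincreasing, $\ell(z)+\ell(-z)=1$, and $\ell(+\infty)=0$.

The sigmoid loss and the symmetric ramp loss satisfy (S). Predictors may return the scores $\pm\infty$. Define
$$a_f=1-\tfrac12\mathcal L_k(f)\in[0,1],\qquad G(a)=\pi_k\mathbb E_ka-\sum_{i<k}\pi_i\mathbb E_ia.$$
Under (S), $\mathcal L_i(f)\ge\ell(f_{\max})+\ell(-f_k)=2a_f$. Substitution into (1) gives
$$\mathcal R(f)\ge2\pi_k-2G(a_f),\tag{5}$$
with equality if $f_i=f_{\max}$ holds $p_i$-almost surely for every $i<k$. Any function $a:\mathcal X\to[0,1]$ is realized, with equality in (5), by the scores $(z,\dots,z,-z)$ with $\ell(z)=a$. It therefore suffices to find $a$ with large $G(a)$.

**The tagged sample.** Fix $s\le n$ and fill $s-1$ slots independently. With probability $1/(1+\pi_+)$, a slot takes the next unused pool point and the tag $+1$. With probability $\pi_i/(1+\pi_+)$, it takes the next unused labeled point of class $i$ and the tag $-1$. If a sample runs out, the learner outputs $a\equiv0$.

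**A finite game.** For inputs $x_1,\dots,x_s$, let
$$\mathcal A=\{(a_f(x_t))_{t\le s}:f\in\mathcal F\},\qquad r(w)=\mathbb E\sup_{a\in\mathcal A}\sum_{t\le s}\varepsilon_tw_ta_t.$$
A hidden vector $N\in\{0,1\}^s$ marks the inputs of class $k$. Given $N$, the tags $o_t$ are independent. They equal $+1$ where $N_t=1$ and are uniform signs elsewhere, so $\mathbb E[o_t\mid N]=N_t$.

A *leave-one-out rule* consists of functions $\hat a_t(o_{-t})\in[0,1]$, where $o_{-t}$ omits tag $t$. Its regret is
$$\operatorname{Reg}(N)=\sup_{a\in\mathcal A}\sum_ta_t\big(N_t-\tfrac13\big)-\mathbb E\Big[\sum_t\hat a_t(o_{-t})\big(N_t-\tfrac13\big)\Bigm|N\Big].$$
Let $\Lambda(x)=x\log^3(e^3/x)$, with $\Lambda(0)=0$. This function is increasing and concave on $[0,1]$. Choose a rule minimizing
$$\max_{N\in\{0,1\}^s}\ \frac{\operatorname{Reg}(N)}{s\Lambda(r(N)/s)+\log(s+1)}.\tag{6}$$
This is a finite linear program. Taking its solution of least Euclidean norm makes the choice measurable.

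**Prediction.** Insert the test input $x$ at position $t$ among the slots, solve (6), and compute $\hat a_t$ from the $s-1$ known tags. Average the results over $t\in[s]$ to obtain $\hat a(x)$. Let $\hat h$ be the score function realizing $\hat a$.

## IV. Theoretic Analysis

### A. Estimation Error Bound from the Observed Classes

The first lemma handles the random number of points that a class contributes to a sample.

**Lemma 1.** Let $J(m)=m\Re_{m,p}(\mathcal G)$ and $J(0)=0$. If $M\ge0$ is a random integer with $\mathbb EM\le\mu$, where $\mu>0$, then $\mathbb EJ(M)\le2\mu\,\Re_{\lceil\mu\rceil,p}(\mathcal G)$.

*Proof.* The function $J$ is nondecreasing by Jensen's inequality, and it is subadditive. With $m=\lceil\mu\rceil$, this gives $J(M)\le\lceil M/m\rceil J(m)$. Finally, $\mathbb E\lceil M/m\rceil\le(\mu+m-1)/m\le2\mu/m$. ∎

Splitting the pool by its hidden labels and applying Lemma 1 gives
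$$\Re_n^+:=\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_{t\le n}\varepsilon_t\psi_{Y_t}(f(X_t))\le2\sum_{i<k}\pi_i\Re_{\lceil\pi_in\rceil,p_i}(\psi_i\circ\mathcal F).\tag{7}$$

**Theorem 1.** For any risk of the form (3) and any $\delta\in(0,1)$, with probability at least $1-\delta$,
$$\mathcal R(\hat g)-\mathcal R^*\le2\sum_{i<k}\pi_i\Re_{n_i,p_i}(\psi_i\circ\mathcal F)+4\Re_n^++14B\kappa\sqrt{\log(3/\delta)}.$$
In particular, for the CSMPU risk,
$$\mathcal R(\hat g)-\mathcal R^*\le4L\sum_{i<k}\pi_i\Big(\rho_i(n_i)+4\rho_i(\lceil\pi_in\rceil)\Big)+28\kappa\sqrt{\log(3/\delta)}.\tag{8}$$

The proof is in Appendix I.

*Discussion.* The law $p_k$ does not appear in (8), and each observed score class $\mathcal G_i$ is measured only under its own law $p_i$. Contraction also gives $\Re_n^+\le2L\sum_{j\le k}\Re_{n,p_u}(\mathcal G_j)$. Hence the first bound of Theorem 1 is never larger than a constant times (2).

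If $\rho_i(m)\le\beta/\sqrt m$ for all $i$ and $m$, the pool term in (8) is at most
$$16L\beta\sum_{i<k}\sqrt{\pi_i/n}\ \le\ 16L\beta\sqrt{\pi_+(k-1)/n}.$$
This improves the order $k/\sqrt n$ given by (2), and the logarithmic factors in the bounds obtained from [9]–[11].

Theorem 1 also controls the multi-class error when it is applied to the adversarial loss of Fathony et al. [22].

**Corollary 1.** Suppose all scores lie in $[-M,M]$, and let $\gamma>0$. There is a randomized MPU classifier whose misclassification probability is, with probability at least $1-\delta$, at most
$$\inf_{f\in\mathcal F}\mathbb E\max_{j\le k}\Big\{\mathbf 1[j\ne Y]+\frac{f_j(X)-f_Y(X)}\gamma\Big\}+\frac2\gamma\sum_{i<k}\pi_i\Big(\rho_i(n_i)+4\rho_i(\lceil\pi_in\rceil)\Big)+14\Big(1+\frac{2M}\gamma\Big)\kappa\sqrt{\log\frac3\delta}.$$

*Proof.* Let $q(v)$ minimize $\max_j\{1-q_j+v_j/\gamma\}$ over probability vectors $q$, and let $\Omega(v)$ be the minimum. The loss $\Omega(v)-v_y/\gamma$ is at least $1-q_y(v)$, which is the error of a label drawn from $q(v)$. Taking $q$ to be the point mass at $y$ shows that this loss is at most the displayed hinge loss. Apply Theorem 1 and (7) with $\psi_i(v)=(v_k-v_i)/\gamma$ and $B=1+2M/\gamma$. ∎

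### B. Estimation Error Bound from the Unobserved Class

The two sides cannot simply be exchanged in Theorem 1, because there is no sample from $p_k$. We instead bound the value of the game (6).

A *partial concept* is a map $[s]\to\{0,1,*\}$. A class of partial concepts *shatters* $D\subseteq[s]$ if its restrictions to $D$ include all of $\{0,1\}^D$. The next lemma is the disambiguation argument of Alon, Hanneke, Holzman and Moran [18], with the count expressed through $s/d$.

**Lemma 2.** Suppose a class of partial concepts shatters no set larger than $d$, where $0\le d\le s$. Then there is a family $\mathcal C$ of subsets of $[s]$ with
$$\log|\mathcal C|\le2d\log^2(es/d)$$
such that, for each concept $h$, some member of $\mathcal C$ contains $h^{-1}(1)$ and avoids $h^{-1}(0)$. The bound is read as $0$ when $d=0$.

**Lemma 3.** For every nonempty $\mathcal A\subseteq[0,1]^s$, some leave-one-out rule satisfies
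$$\operatorname{Reg}(N)\le C\big(s\Lambda(r(N)/s)+\log(s+1)\big)\qquad\text{for all }N\in\{0,1\}^s.$$

The proof places a prior on $N$ and splits the inputs by their posterior probability of belonging to class $k$. Where this probability is at least $1/24$, convexity of $r$ shows that the model is simple, so ERM works. On the other inputs, Lemma 2 and an information bound show that little is lost by predicting "observed".

**Theorem 2.** Assume (S). Let $1\le s\le n$ satisfy $n_i\ge2\pi_is+\log(ks)$ for all $i<k$, and put
$$\varrho=\pi_k\,\Re_{\lceil\pi_ks\rceil,\,p_k}(\mathcal L_k\circ\mathcal F).$$
Then, for the CSMPU risk and arbitrary $p_1,\dots,p_{k-1}$,
$$\mathbb E\,\mathcal R(\hat h)-\mathcal R^*\le C\Big(\varrho\log^3\frac{e^3}{\varrho}+\frac{\log(s+1)}s\Big).\tag{9}$$

The two lemmas are proved in Appendix II and the theorem in Appendix III.

*Discussion.* The learner does not need to know $\varrho$. The bound tends to zero whenever $s\to\infty$ and $\varrho\to0$, even if the model fits arbitrary labels on the observed classes. To get the better of (8) and (9) in expectation, train both learners on half of each sample and compare their empirical risks on the other half. Each estimate has variance $O(\kappa^2)$, so selection costs $O(\kappa)$.

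As an example, fix the priors, let $n_i\asymp n$, and use all $1$-Lipschitz scores from $[0,1]^D$ to $[-1,1]$. On a support covered by $O(\epsilon^{-d})$ balls of radius $\epsilon$, with $2<d<D$, this class has complexity $O(m^{-1/d})$ [23]. Suppose one side has such a support and the other is uniform on the cube. Then (2) has order $n^{-1/D}$. Our bounds give $n^{-1/d}$ if the observed side is the simple one, and $n^{-1/d}\log^3n$ otherwise.

**Remark 1.** By (5), the CSMPU risk does not reward an unrestricted predictor for distinguishing observed classes from one another. Theorem 2 is therefore a guarantee for separating observed from unobserved inputs. For $k=2$ this is the whole classification problem. For the full multi-class error, the relevant result is Corollary 1.

## V. Lower Bounds

Take $\pi_k=1/2$ and the ramp loss $\ell(z)=\min\{1,\max\{0,(1-z)/2\}\}$, and evaluate $\varrho$ at $s=n$. A learner is *proper* if it returns a member of $\mathcal F$, possibly at random, before it sees the test input.

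**Theorem 3.** Let the labeled sample sizes be arbitrary. In each case below there are a class $\mathcal F$ and a finite family of distributions satisfying the stated complexity bounds. Here "error" means the largest expected value of $\mathcal R-\mathcal R^*$ over that family.

(a) For any observed priors and integers $d,n\ge1$, put $\Gamma=\sum_{i<k}\pi_i\min\{1,\sqrt{d/(\pi_in)}\}$. One can have $\rho_i(m)\le\min\{1,\sqrt{2d/m}\}$ and $\varrho\le2\Gamma$, while every learner has error at least $\Gamma/16$.

(b) For $k=2$, every sufficiently large integer $Q$, and arbitrarily large $n$, one can have $\varrho\le6/(Q\sqrt{\log Q})$, while every learner has error at least $1/Q$.

(c) For $k=2$ and any $n$, one can have $\rho_1\equiv0$, while every proper learner has error at least $1/2$. The same holds with $\varrho=0$ in place of $\rho_1\equiv0$.

(d) For $n\ge k\log(16k)$, one can have $\Re_{m,p}(\mathcal G_j)\le m^{-1/2}$ for all $j,m,p$, while every proper learner has error at least $c\sqrt{k\log k/n}$.

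The proof is in Appendix IV. Part (a) matches the pool term of (8) up to a constant and the leading term of (9) up to logarithms. Part (b) shows that the exponent $3$ in (9) cannot be lowered below $1/2$. Parts (c) and (d) show that no sharper analysis of ERM could give our bounds. Their constructions are in the spirit of [24] and [25], respectively.

## VI. Conclusion

The CSMPU risk can be learned when the model is simple on the observed classes, and also when it is simple only on the unobserved class. Both results require predicting outside the model. The first holds with high probability and uses one ERM call per prediction. The second holds in expectation and uses a linear program of exponential size. An efficient version of it remains open, as does its optimal logarithmic exponent, which lies between $1/2$ and $3$.

## Appendix I: Proof of Theorem 1

The two martingale steps follow [17]. Write $\operatorname{avg}$ for the average over integers $m\in(n/2,n]$, of which there are at least $n/2$. Put $\lambda=\log(3/\delta)$, $Z_t=(X_t,Y_t)$ and $\hat f_m=\hat f[X_1,\dots,X_m]$. With $\mathcal L(v,y)=\phi(v)+\psi_y(v)\in[-2B,2B]$, define
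$$U_m=\mathcal L(\hat f_m(X_m),Y_m),\qquad \bar U_m=\frac1m\sum_{t\le m}\mathcal L(\hat f_m(X_t),Y_t).$$

Given the labeled samples and $Z_1,\dots,Z_{m-1}$, the mean of $U_m$ is $\mathcal R(g_m)$. By the Azuma–Hoeffding inequality, with probability at least $1-\delta/3$,
$$\mathcal R(\hat g)\le\operatorname{avg}U_m+4B\sqrt{\lambda/n}.\tag{10}$$

Let $\mathcal B_m$ be generated by the labeled samples, the multiset $\{Z_1,\dots,Z_m\}$, and $Z_{m+1},\dots,Z_n$. Then $\mathcal B_m\subseteq\mathcal B_{m-1}$, and $U_m$ is $\mathcal B_{m-1}$-measurable. Since $\hat f_m$ is $\mathcal B_m$-measurable, exchangeability gives $\mathbb E[U_m\mid\mathcal B_m]=\bar U_m$. The same inequality in reverse time gives, with probability at least $1-\delta/3$,
$$\operatorname{avg}U_m\le\operatorname{avg}\bar U_m+4B\sqrt{\lambda/n}.\tag{11}$$

Let $\hat{\mathcal R}_m$ be the objective (4) at $X_1,\dots,X_m$, and put
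$$D_m(f)=\frac1m\sum_{t\le m}\psi_{Y_t}(f(X_t))-\sum_{i<k}\pi_i\hat{\mathbb E}_i\psi_i(f).$$
The $\phi$ terms in $\bar U_m$ and $\hat{\mathcal R}_m(\hat f_m)$ coincide. Hence
$$\bar U_m=\hat{\mathcal R}_m(\hat f_m)+D_m(\hat f_m)\le\inf_f\hat{\mathcal R}_m(f)+\sup_fD_m(f)=:V_m.$$
The two parts of $D_m(f)$ have the same mean. Symmetrizing each part, and using $m\Re_m^+\le n\Re_n^+$, gives
$$\mathbb EV_m\le\mathcal R^*+4\Re_n^++2\sum_{i<k}\pi_i\Re_{n_i,p_i}(\psi_i\circ\mathcal F).$$

Replacing one $Z_t$ changes $\operatorname{avg}V_m$ by at most $8B/n$. Replacing a labeled point of class $i$ changes it by at most $4B\pi_i/n_i$. By McDiarmid's inequality, it exceeds its mean by at most $\sqrt{32}\,B\kappa\sqrt\lambda$ with probability at least $1-\delta/3$. Together with (10) and (11), this proves the first bound, since $8+\sqrt{32}<14$.

For CSMPU, contraction gives $\Re_{m,p_i}(\psi_i\circ\mathcal F)\le2L\rho_i(m)$. Now (7) and $B=2$ give (8). ∎

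## Appendix II: Proofs of Lemmas 2 and 3

### A. Proof of Lemma 2

Let $\operatorname{sh}(\mathcal H)$ be the number of sets shattered by $\mathcal H$. It is at least $1$ for a nonempty class, and we set it to $0$ for the empty class. Let $\mathcal H_{t,y}=\{h\in\mathcal H:h(t)=y\}$. A set shattered by $\mathcal H_{t,0}$ or $\mathcal H_{t,1}$ omits $t$. If both shatter it, then $\mathcal H$ also shatters its union with $\{t\}$. Thus
$$\operatorname{sh}(\mathcal H)\ge\operatorname{sh}(\mathcal H_{t,0})+\operatorname{sh}(\mathcal H_{t,1}).$$

Given $h$, start from the whole class and scan $t=1,\dots,s$. Propose the label $y$ with the larger $\operatorname{sh}(\mathcal H_{t,y})$, choosing $0$ in a tie. If $h(t)=1-y$, output $h(t)$ and replace $\mathcal H$ by $\mathcal H_{t,h(t)}$. Otherwise output $y$ and keep $\mathcal H$.

The output agrees with $h$ wherever $h\ne*$, and it is determined by the positions of the corrections. Each correction at least halves $\operatorname{sh}$, and $h$ stays in the class. So there are at most $b=\lfloor\log_2\binom{s}{\le d}\rfloor$ corrections, and at most $\binom s{\le b}$ outputs.

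If $d=0$, there is one output. Otherwise $d\le b\le\min\{s,\,2d\log(es/d)\}$, so
$$\log\tbinom s{\le b}\le b\log(es/b)\le2d\log^2(es/d).\qquad∎$$

### B. Proof of Lemma 3

We may assume that $\mathcal A$ is closed. The function $r$ is convex and positively homogeneous. By contraction, it is nondecreasing in each $|w_t|$. Also $0\le r(N)\le s/2$.

The rules form a compact convex set, and regret is affine in the rule. By the minimax theorem, it suffices to fix an arbitrary prior on $N$ and find a rule with
$$\mathbb E\operatorname{Reg}(N)\le C\,\mathbb E\big[s\Lambda(r(N)/s)+\log(s+1)\big].\tag{12}$$
This rule may depend on the prior. It may also be randomized, since its output can be averaged. Let $a=a(N)\in\mathcal A$ attain the supremum in $\operatorname{Reg}(N)$.

**Step 1: Low-entropy substitutes for the level sets of $a$.** For $j\ge1$, put
$$u_j=2^{-j},\qquad d_j(N)=\min\{s,\lfloor4r(N)/u_j\rfloor\}.$$
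Associate with $N$ the partial concept that equals $1$ on $\{t:N_t=1,\ a_t\ge u_j\}$, equals $0$ on $\{t:a_t\le u_j/2\}$, and equals $*$ elsewhere.

Fix $j$ and $d$, and consider the concepts of all $N$ with $d_j(N)=d$. Suppose they shatter $D$. For each sign pattern on $D$, some member of $\mathcal A$ is at least $u_j$ at the positive signs and at most $u_j/2$ at the negative signs. Hence $r(\mathbf 1_D)\ge u_j|D|/4$. The all-ones pattern gives $\mathbf 1_D\le N$ for one of these vectors $N$, so $r(\mathbf 1_D)\le r(N)$. It follows that $|D|\le d$.

Lemma 2 therefore provides a set $C_j$, determined by $N$, with
$$\{t:N_t=1,\ a_t\ge u_j\}\subseteq C_j\subseteq\{t:a_t>u_j/2\}.\tag{13}$$
Describing first $d_j$ and then $C_j$ bounds its Shannon entropy:
$$H(C_j)\le\log(s+1)+2\,\mathbb E\big[d_j\log^2(es/d_j)\big].$$

Let $x=r(N)/s$. If $x=0$, all $d_j$ vanish. Otherwise, use the fact that $y\log^2(e^2/y)$ increases on $(0,1]$. In the sum $\sum_ju_jd_j\log^2(es/d_j)$, the indices with $u_j\le4x$ contribute at most $32sx$. There are at most $\log_2(1/x)$ other indices, and each contributes at most $4sx\log^2(e^2/x)$. Thus
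$$\mathsf H:=\sum_{j\ge1}u_jH(C_j)\le\log(s+1)+Cs\,\mathbb E\Lambda(r(N)/s).\tag{14}$$

For $z\in[0,1]$, we have $\sum_ju_j\mathbf 1[z\ge u_j]\ge z$ and $\sum_ju_j\mathbf 1[z>u_j/2]\le4z$. With (13), these give
$$a_t\big(N_t-\tfrac13\big)\le\sum_{j\ge1}u_j\mathbf 1_{C_j}(t)\big(N_t-\tfrac1{12}\big).\tag{15}$$

**Step 2: Inputs with small posterior probability.** Reveal the tags in an independent, uniformly random order $t_1,\dots,t_s$. Let $\mathcal O_m$ record the first $m$ indices and their tags, and let $W_m$ be the set of remaining indices. Define
$$\eta_{m,t}=\mathbb E[N_t\mid\mathcal O_m],\qquad \eta^j_{m,t}=\mathbb E[N_t\mid\mathcal O_m,C_j].$$
For $t\in W_m$, these are also the corresponding conditional means of $o_t$.

By Pinsker's inequality, two laws on $\{\pm1\}$ whose means differ by $z$ have relative entropy at least $z^2/2$. Since $t_{m+1}$ is uniform on $W_m$, the chain rule for mutual information gives
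$$H(C_j)\ge\sum_{m=0}^{s-1}I(C_j;o_{t_{m+1}}\mid\mathcal O_m,t_{m+1})\ge\frac12\sum_{m=0}^{s-1}\frac1{s-m}\,\mathbb E\sum_{t\in W_m}(\eta^j_{m,t}-\eta_{m,t})^2.$$
Multiply by $u_j$ and sum over $j$. There are at least $s/2$ integers $m\in[0,s/2]$, so one of them satisfies
$$\frac s{s-m}\sum_ju_j\,\mathbb E\sum_{t\in W_m}(\eta^j_{m,t}-\eta_{m,t})^2\le4\mathsf H.\tag{16}$$
Fix this $m$, which depends only on the prior and $\mathcal A$, and drop it from the subscripts. Put
$$S=\{t\in W:\eta_t\ge1/24\},\qquad T=W\setminus S.$$
For $t\in T$,
$$\eta_t^j-\tfrac1{12}\le(\eta^j_t-\eta_t)-\tfrac1{24}\le6(\eta^j_t-\eta_t)^2.$$
Sum (15) over $T$, and condition its $j$th term on $(\mathcal O_m,C_j)$. By (16),
$$\frac s{s-m}\,\mathbb E\sum_{t\in T}a_t\big(N_t-\tfrac13\big)\le24\mathsf H.\tag{17}$$

**Step 3: Inputs with large posterior probability.** We have $\mathbf 1_S\le24\eta$ and $\eta=\mathbb E[N\mid\mathcal O_m]$. Monotonicity and convexity of $r$ give
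$$\mathbb Er(\mathbf 1_S)\le24\,\mathbb Er(\eta)\le24\,\mathbb Er(N).\tag{18}$$

Draw independent fair bits $\xi_t$, and let $\tilde a$ maximize $\sum_{t\in S}\xi_tb_t(o_t-\frac13)$ over $b\in\mathcal A$. Break ties using only $S$, the bits, and the tags in this sum. Then
$$\sum_{t\in S}(1-\xi_t)\tilde a_t\big(o_t-\tfrac13\big)\ge\sum_{t\in S}\xi_ta_t\big(o_t-\tfrac13\big)-\sup_{b\in\mathcal A}\sum_{t\in S}(2\xi_t-1)\big(o_t-\tfrac13\big)b_t.$$
By contraction, the supremum has mean at most $\frac43r(\mathbf 1_S)$ over the bits. Given $N$ and $\mathcal O_m$, the tags in $W$ are independent with means $N_t$. Moreover, $\tilde a$ does not use $o_t$ when $t\in W$ and $\xi_t=0$. Taking expectations yields
$$\mathbb E\sum_{t\in S}(1-\xi_t)\tilde a_t\big(N_t-\tfrac13\big)\ge\frac12\,\mathbb E\sum_{t\in S}a_t\big(N_t-\tfrac13\big)-\frac43\,\mathbb Er(\mathbf 1_S).\tag{19}$$

**Step 4: The rule.** To predict at $t$, draw the order and the bits conditionally on the event $\{t\in W,\ \xi_t=0\}$, and output $\mathbf 1_S(t)\tilde a_t$. This never reads $o_t$. On tag patterns of prior probability zero, output $0$.

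The conditioning event is independent of $(N,o)$ and has probability $(s-m)/(2s)$ for every $t$. So $\mathbb E\sum_t\hat a_t(N_t-\frac13)$ equals $2s/(s-m)$ times the left side of (19). Since $W$ is independent of $N$, we also have
$$\mathbb E\sum_{t\le s}a_t\big(N_t-\tfrac13\big)=\frac s{s-m}\,\mathbb E\sum_{t\in W}a_t\big(N_t-\tfrac13\big).$$
Subtract, and use (17)–(19) together with $s/(s-m)\le2$. This gives
$$\mathbb E\operatorname{Reg}(N)\le24\mathsf H+128\,\mathbb Er(N).$$
Now (14) and $x\le\Lambda(x)$ prove (12). ∎

## Appendix III: Proof of Theorem 2

First suppose that the samples never run out. Let $N_t$ indicate whether slot $t$ holds a point of class $k$. The triples $(X_t,N_t,o_t)$ of the slots are i.i.d., with $\Pr(N_t=1)=\pi_k/(1+\pi_+)$.

For $i<k$, a slot holds a point of class $i$ with each of the two tags with probability $\pi_i/(1+\pi_+)$. In both cases the point has law $p_i$. So, given the inputs and $N$, the tags have the law specified in the game. Writing $N_1-\frac13=\frac23N_1-\frac13(1-N_1)$ also shows that
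$$G(a)=\tfrac32(1+\pi_+)\,\mathbb E\big[a(X_1)(N_1-\tfrac13)\big]\tag{20}$$
for every fixed function $a$.

Evaluate $\hat a$ on one further independent slot. Inserting that slot at any fixed position produces $s$ i.i.d. slots. Hence (20), Lemma 3 and the concavity of $\Lambda$ give
$$\sup_{f\in\mathcal F}G(a_f)-\mathbb EG(\hat a)\le C\Big(\Lambda\big(\mathbb Er(N)/s\big)+\frac{\log(s+1)}s\Big).$$
The expected number of slots of class $k$ is at most $\pi_ks$. Since $a_f=1-\frac12\mathcal L_k(f)$, Lemma 1 gives $\mathbb Er(N)/s\le\varrho\le1$. Inequality (5), which is an equality for $\hat h$, now proves (9) for unlimited samples.

Finally, let $M_i$ be the number of requests to labeled sample $i$. It is binomial with mean at most $\pi_is$, so
$$\Pr(M_i>n_i)\le e^{-n_i}\,\mathbb Ee^{M_i}\le e^{(e-1)\pi_is-n_i}\le\frac1{ks}.$$
The pool cannot run out, because $s\le n$. Thus the actual predictor differs from the idealized one with probability at most $1/s$. Both have risks in $[0,2]$, so this adds at most $2/s$. ∎

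## Appendix IV: Proof of Theorem 3

In each part, the hidden parameter is uniformly distributed and we bound the average error.

**(a)** Use the points $(i,j,\pm)$ with $i<k$ and $j\in[d]$. Let $p_i$ be uniform on the $2d$ points with first coordinate $i$. The score $f_i$ is any $\pm1$ function on these points and equals $-1$ elsewhere. Set $f_k=0$. For hidden signs $\theta_{ij}$, let
$$\pi_kp_k(i,j,\pm)=\frac{\pi_i}{2d}(1\pm\theta_{ij}\epsilon_i),\qquad \epsilon_i=\frac14\min\Big\{1,\sqrt{\frac d{\pi_in}}\Big\}.$$
A class with values in an interval of length $2$ on a finite set satisfies $\Re_{m,p}\le\sum_x\min\{p(x),\sqrt{p(x)/m}\}$. This gives both complexity bounds. Moreover,
$$G(a)=\sum_{i,j}\frac{\pi_i\epsilon_i}{2d}\,\theta_{ij}\big(a(i,j,+)-a(i,j,-)\big).$$
On $\mathcal F$, (5) is an equality and $a_f$ ranges over all $\{1/4,3/4\}$-valued functions. The best value of $G$ on $\mathcal F$ is therefore $\sum_i\pi_i\epsilon_i/4$.

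Flipping $\theta_{ij}$ changes the law of the data by relative entropy
$$\frac{n\pi_i\epsilon_i}d\log\frac{2+\epsilon_i}{2-\epsilon_i}\le\frac{2n\pi_i\epsilon_i^2}d\le\frac18,$$
and hence by total variation at most $1/4$. Every learner thus has $\mathbb EG\le\sum_i\pi_i\epsilon_i/8$. By (5), its error is at least $\sum_i\pi_i\epsilon_i/4=\Gamma/16$.

**(b)** For any integer $D\ge1$, let $n=\lceil DQ\log Q/20\rceil$ and $\mathcal X=\{0\}\cup([D]\times[Q])$. Let $p_1$ be uniform on the grid. For hidden $\theta\in[Q]^D$, let $p_2$ put mass $3/(DQ)$ on each $(j,\theta_j)$ and its remaining mass on $0$. The model consists of all $(z,-z)$ with $z:\mathcal X\to\{\pm1\}$ and $z(0)=-1$. Then
$$\varrho\le\frac D2\sqrt{\frac6{DQn}}\le\frac6{Q\sqrt{\log Q}}.$$

The model is optimal at $0$. Row $j$ contributes $\big(3a(j,\theta_j)-\sum_ba(j,b)\big)/(2DQ)$ to $G(a)$, and the best member of the model makes this numerator equal to $2$. For a learner, the numerator is at most $3h$, where $h=a(j,\theta_j)\,\mathbf 1[\sum_ba(j,b)\le3]$.

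Condition on the other coordinates of $\theta$. The mutual information $I$ between $\theta_j$ and the data is at most the largest pairwise relative entropy. So $I\le3n\log4/(2DQ)\le(\log Q)/8$ for large $Q$. If $\theta_j$ were independent of the data, $h$ would have mean at most $3/Q$. The Donsker–Varadhan inequality, applied to $h\log(Q/3)$, therefore gives
$$\mathbb Eh\le\frac{I+\log2}{\log(Q/3)}\le\frac13$$
for large $Q$. The learner loses at least $1/(2DQ)$ in each row, and (5) gives error at least $1/Q$.

**(c)** Let $M=2(n+n_1+1)$ and $\mathcal X=\{0\}\cup[M^2]$. For each $A\subset[M^2]$ of size $M$, the model contains $f_A=(z_A,-z_A)$, where $z_A=1-2\cdot\mathbf 1_A$. Let $p_1$ be the point mass at $0$, and let $p_2$ be uniform on a hidden set $A^*$ of size $M$. Then $\rho_1\equiv0$ and $\mathcal R(f_A)=1-|A\cap A^*|/M$.

The data reveal at most $n+n_1$ points of $A^*$. Each other point lies in $A^*$ with posterior probability at most $1/M$. A proper learner therefore has $\mathbb E|A\cap A^*|\le n+n_1+1=M/2$. Exchanging $p_1$ and $p_2$ and negating the scores gives the same risks with $\varrho=0$.

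**(d)** Put $K=k-1$, $q=64K$ and $\mathcal X=[q]^K$. Let every observed class have the uniform law $P$. For $b\in[q]^K$, set $f^b_i(x)=\mathbf 1[x_i=b_i]$ and $f^b_k=0$. Each observed score is an inner product between a unit weight vector and a unit feature vector, so its class has complexity at most $m^{-1/2}$ under every law.

Let $U_b=\{x:x_i=b_i\text{ for some }i\}$. The number $u=P(U_b)$ does not depend on $b$. For hidden $\theta\in[q]^K$, let $p_k$ have density $1-\epsilon(\mathbf 1_{U_\theta}-u)$ with respect to $P$, where $\epsilon^2=K\log(16K)/(8n)\le1$. With $d_H$ denoting Hamming distance,
$$\mathcal R(f^b)-\mathcal R(f^\theta)=\frac\epsilon4P(U_\theta\setminus U_b)\ge\frac\epsilon4\cdot\frac{d_H(b,\theta)}q\Big(1-\frac2q\Big)^{K-1}\ge\frac{\epsilon\,d_H(b,\theta)}{8q}.$$
The first inequality counts the disjoint events on which $x_i=\theta_i\ne b_i$ and $x_j\notin\{\theta_j,b_j\}$ for all $j\ne i$.

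The mutual information between $\theta$ and the data is at most $n\max_\theta\chi^2(p_u\|P)\le n\epsilon^2$. A Hamming ball of radius $K/2$ contains at most a fraction $2^Kq^{-K/2}=(16K)^{-K/2}$ of the parameters. By Fano's inequality, the output $f^{\hat b}$ of any proper learner satisfies
$$\Pr\big(d_H(\hat b,\theta)>K/2\big)\ge1-\frac{n\epsilon^2+\log2}{(K/2)\log(16K)}\ge\frac14.$$
Its error is therefore at least $\epsilon/4096\ge c\sqrt{k\log k/n}$. ∎
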